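# Constant-Factor Service Migration under General Mobility and Concave Migration Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service hosted in a mobile micro-cloud has to be moved as its users move. Threshold policies are known to be optimal for a one-dimensional random walk with constant costs. We consider an arbitrary finite metric network in which the migration and transmission costs are nondecreasing concave functions of distance, and prove three results. First, for every finite Markov mobility model, some distance-threshold policy has discounted cost at most 18 times the optimum, plus the largest cost of one migration. Second, for every mobility process whose future can be simulated given its past, Markov or not, a policy that simulates at most one trajectory per timeslot is within an absolute constant factor of the optimal policy. The factor is at most 21 when the migration cost is constant. Third, for stationary reversible Markov mobility, and for random walks on tori with arbitrary drift, knowing the whole future saves at most a constant factor. The factors do not depend on the network, the number of users or the discount factor. The results extend to all nondecreasing transmission costs if transmission distances may be stretched by a constant.

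**Index Terms:** Markov decision process (MDP), mobile micro-cloud, prophet inequality, service migration, threshold policy.

## I. Introduction

Mobile micro-clouds place computing resources at basestations, so that a service can run close to its users. When the users move, the operator can reach the old host through the backhaul at a recurring transmission cost, or pay once to migrate the service. The right choice depends on where the users will go next.

This choice can be modeled as a Markov decision process (MDP). However, realistic mobility models lead to MDPs that are hard to understand and too large to solve. The state may include velocities, destinations and past locations, and the number of states grows exponentially with the number of users who share the service. We would like to know whether simple policies remain good in this generality, and how much information about the future they need.

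In the literature, an MDP formulation was given in [2]. Wang et al. [1] proved that a threshold policy is optimal for a 1-D random walk with constant costs, gave an algorithm for the thresholds, and left richer mobility for future work. Their later paper [3] allows distance-dependent costs. It is exact for uniform 1-D walks and has an additive error bound for uniform 2-D walks. For general Markov requests, Coester and Tudose [4] learn a policy with arbitrarily small additive error, using a number of samples polynomial in the number of Markov states. For adversarial requests, constant competitive ratios are known when both costs are proportional to distance [5]. With a constant migration cost, a ratio of $O(\log n)$ on $n$ locations is known and is nearly optimal [6].

In this paper, we allow any finite metric and any nondecreasing concave migration cost. For nondecreasing concave transmission costs, our results are as follows.

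1. *Structure.* Under any finite Markov model, there is a near-optimal policy that migrates to a state-dependent center exactly when the service is outside a state-dependent radius. The factor is 18, up to one migration (Theorem 1).
2. *Algorithm.* Given a simulator of an arbitrary mobility process, one simulated trajectory per timeslot yields a constant-factor approximation of the optimal policy. No MDP is solved (Theorem 2).
3. *Value of prediction.* For stationary reversible chains and for random walks on tori, the optimal policy is within a constant factor of the clairvoyant optimum (Theorem 3). This fails for general stationary chains (Proposition 2).

The absolute constants in Theorems 2 and 3 are large and have not been optimized.

We build on several known ideas. The comparison with the optimal policy through an event of probability $1/2$ is inspired by stochastic paging [7], [8]. Acting on a sampled or posterior solution appears in [9], [10]. Lemma 4 adapts Westbrook's coin-flip algorithm [5], and splitting a concave cost into scales is standard in network design [11]. The state-dependent normalization of Bellman's equation also appears in [4]. Our lower bounds adapt a construction of Fotakis [12].

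Section II gives the model. Section III treats threshold policies, and Section IV presents the algorithm. Section V compares with clairvoyant and follow-me policies, and Section VI concludes.

## II. Problem Formulation

The locations form a metric space $(L,d)$ with $n\ge2$ points. Migrating over distance $\rho$ costs $f(\rho)$, and serving one unit of demand over distance $\rho$ costs $g(\rho)$. Throughout, $f,g:[0,\infty)\to[0,\infty)$ are nondecreasing, $f(0)=g(0)=0$, and **$f$ is concave** and not identically zero. A jump at zero is allowed, so the constant costs of [1] are included. We impose no hard distance limit. The function $m(h,h')=f(d(h,h'))$ is a metric, and $F$ denotes its maximum.

In slot $t$, the controller makes an observation $X_t$, whose law is not affected by its decisions. The observations so far determine a uniformly bounded demand $w_t:L\to[0,\infty)$. For a single user, $w_t$ is the indicator of the user's location. The controller then chooses a host $h_t$ and pays
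$$m(h_{t-1},h_t)+c_t(h_t),\qquad c_t(h)=\sum_{u\in L}w_t(u)\,g(d(u,h)).$$
The initial host $h_{-1}$ is given. For a set $I$ of slots, we write $c_I=\sum_{t\in I}c_t$. The model is *Markov* if $X_t$ is a finite Markov chain with transition matrix $P$ and $w_t$ is a function of $X_t$. We then write $c_t(h)=c(X_t,h)$.

We represent the discount factor $\gamma\in(0,1)$ by an independent session length $N$ with $\Pr(N>t)=\gamma^t$. Only the slots $t<N$ take place. For a host path $a$, let $\mathrm{Mig}(a)$ and $\mathrm{Tr}(a)$ be its total migration and transmission costs. Then $J(\pi)=\mathrm E[\mathrm{Mig}+\mathrm{Tr}]$ is the usual discounted sum cost of a policy $\pi$. We use two benchmarks:
$$V^*=\inf_\pi J(\pi),\qquad V^{\rm off}=\mathrm E\Big[\min_a\big(\mathrm{Mig}(a)+\mathrm{Tr}(a)\big)\Big]\le V^*.$$
Policies may use all past observations and private randomness.

To treat general $g$, let $c^{[s]}$ and $J^{[s]}$ denote the costs when $g(\rho)$ is replaced by $g(\rho/s)$. We call $s\ge1$ the *stretch*. We say that $g$ is *$\Lambda$-doubling*, with $\Lambda\ge1$, if $g(2\rho)\le\Lambda g(\rho)$ for all $\rho$. In this case the stretch can be removed:
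$$J(\pi)\le\Lambda^{\lceil\log_2s\rceil}J^{[s]}(\pi).\tag{1}$$
Every concave $g$ is 2-doubling, and $\rho^\alpha$ is $2^\alpha$-doubling.

The following lemma says that two cheap hosts make a whole ball cheap.

**Lemma 1.** *Let $\lambda\in\{1,2\}$ and $d(h,a)\le\lambda d(a,b)$. Then $c_t^{[2\lambda+1]}(h)\le c_t(a)+c_t(b)$. If $g$ is concave, then $c_t(h)\le(\lambda+1)c_t(a)+\lambda c_t(b)$.*

*Proof.* For every $u$,
$$d(u,h)\le(\lambda+1)d(u,a)+\lambda d(u,b)\le(2\lambda+1)\max\{d(u,a),d(u,b)\}.$$
Apply monotonicity of $g$ for the first claim and subadditivity for the second, and sum with weights $w_t(u)$. ∎

## III. Near-Optimal Threshold Policy

In this section the model is Markov. A *threshold policy* assigns to each state $x$ a center $y(x)\in L$ and a radius $r(x)\ge0$. It migrates from $h$ to $y(x)$ if $d(h,y(x))>r(x)$, and stays otherwise.

### A. Normalizing the Cost

Let $V(x,h)$ be the optimal cost from state $x$ with previous host $h$. With $P$ acting on the state variable, define
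$$v(x)=\min_hV(x,h),\quad D=V-v,\quad p=v-\gamma Pv,\quad Q=c-p+\gamma PD.$$
We call $p(x)$ the *price* of state $x$. Bellman's equation becomes
$$D(x,h)=\min_{h'}\{m(h,h')+Q(x,h')\}.\tag{2}$$
At time $N$, we set $D=Q=0$, and no host moves. Optional stopping applies at all stopping times bounded by $N$, because increments are bounded and $\mathrm EN<\infty$.

**Lemma 2.** *We have $Q\ge0$, $0\le D\le F$, and $0\le p(x)\le\min_hc(x,h)+F$. Moreover, $\mathrm E[\sum_{t<N}p(X_t)\mid X_0]=v(X_0)$, and*
$$p(x)-c(x,h)\le\gamma PD(x,h)-D(x,h)\le p(x).\tag{3}$$

*Proof.* By (2), $D(x,\cdot)$ is 1-Lipschitz for $m$, and $\min_hQ=\min_hD=0$. Hence $0\le D\le F$ and $p=\min_h(c+\gamma PD)$, which gives the bounds on $p$. The expected sum of prices telescopes to $v(X_0)$.

The left inequality in (3) is $D\le Q$. For the right one, let $h'$ attain the minimum in (2). Then
$$D(x,h)\ge m(h,h')-p(x)+\gamma PD(x,h')\ge-p(x)+\gamma PD(x,h).\qquad∎$$

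### B. Existence of a Near-Optimal Threshold Policy

Choose $y(x)$ with $D(x,y(x))=0$, and put
$$r(x)=\max\{d(h,y(x)):\ D(x,h)\le\tfrac13m(h,y(x))\}.\tag{4}$$
The condition holds for $h=y(x)$, so the maximum exists.

**Theorem 1.** *For every Markov model and every concave $f$, the threshold policy $\pi$ given by (4) satisfies, from every initial state,*
$$J^{[5]}(\pi)\le8V^*+F/3.$$
*If $g$ is also concave, then $J(\pi)\le18V^*+F$.*

*Proof.* Let $h_t$ be the host under $\pi$.

*Migration cost.* By (4), every migration lowers $D$ by at least a third of its cost. By (3), the passage from slot $t$ to slot $t+1$ raises $D$ by at most $p(X_t)$ in expectation. Therefore
$$\tfrac13\mathrm E\,\mathrm{Mig}(h)\le D(X_0,h_{-1})+v(X_0)=V^*.\tag{5}$$

*Transmission cost.* We divide the session into epochs, the first starting at slot 0. Suppose an epoch starts at a stopping time $\tau<N$. Write $y=y(X_\tau)$ and $r=r(X_\tau)$, so that $d(h_\tau,y)\le r$. Let $z$ attain the maximum in (4).

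For the analysis only, run two copies $a,b$ of the optimal policy from slot $\tau$, with $a_{\tau-1}=y$ and $b_{\tau-1}=z$. Let $M_t$ be the migration cost of $a$ and $b$ in slots $\tau,\dots,t$, plus that of $h$ in slots $\tau+1,\dots,t$. By (2) and $Q\ge0$,
$$M_\tau\le D(X_\tau,y)+D(X_\tau,z)\le f(r)/3.$$
Let $\sigma$ be the first $t>\tau$ such that $t=N$ or $M_t>f(r)/3$. The epoch is $[\tau,\sigma)$, and the next one starts at $\sigma$ if $\sigma<N$.

Fix $t\in[\tau,\sigma)$, and let $\ell$ be the total length of the moves counted in $M_t$. Subadditivity gives $f(\ell)\le f(r)/3$. If $r>0$, concavity gives $f(\ell)\ge\min\{1,\ell/r\}f(r)$, so $\ell\le r/3$. If $r=0$, then $\ell=0$. In both cases,
$$d(h_t,a_t)\le4r/3\le2\,d(a_t,b_t).\tag{6}$$

Along an optimal path, the chosen host attains the minimum in (2). Let $\mathrm E_\tau$ denote expectation given the history at $\tau$. Optional stopping gives
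$$D(X_\tau,z)=\mathrm E_\tau\Big[\sum_{t=\tau}^{\sigma}m(b_{t-1},b_t)+\sum_{t=\tau}^{\sigma-1}\big(c_t(b_t)-p(X_t)\big)+Q(X_\sigma,b_\sigma)\Big].$$
The same identity holds for $a$, with zero on the left. Add the two identities and drop $Q\ge0$. Since $M_\sigma>f(r)/3$ unless $\sigma=N$, we obtain
$$\mathrm E_\tau\sum_{t=\tau}^{\sigma-1}\big(c_t(a_t)+c_t(b_t)\big)\le\mathrm E_\tau\Big[2\sum_{t=\tau}^{\sigma-1}p(X_t)+\sum_{t=\tau+1}^{\sigma}m(h_{t-1},h_t)+\frac F3\mathbf 1_{\{\sigma=N\}}\Big].$$

Exactly one epoch ends at $N$. By Lemma 2 and (5), the expected sum of the right side over all epochs is at most $5V^*+F/3$. By (6) and Lemma 1, this bounds $\mathrm E\sum_{t<N}c_t^{[5]}(h_t)$. For concave $g$, three times this quantity bounds $\mathrm E\,\mathrm{Tr}(h)$. Adding the migration cost from (5) proves both claims. ∎

**Corollary 1.** *For every Markov model with concave $f$ and $g$, some threshold policy has long-run average cost at most 18 times the optimal average cost.*

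*Proof.* There are finitely many distinct threshold policies, so one of them satisfies Theorem 1 along a sequence $\gamma\to1$. Multiply the bound by $1-\gamma$. In a finite MDP, the normalized discounted costs of a stationary policy and of the optimum converge to the corresponding average costs [13, Chs. 8–10]. ∎

## IV. Migration with One Simulated Trajectory

The thresholds (4) are defined through the solution of the MDP. We now avoid the MDP and drop the Markov assumption. We assume only a *simulator*: in slot $t$, it returns an independent sample of $(w_t,\dots,w_{N-1})$ from its conditional law given the observations so far.

### A. Algorithm for Constant Migration Cost

Suppose that $f(\rho)=K$ for $\rho>0$. Let $\hat c=c^{[3]}$. If $g$ is concave, we may instead take $\hat c=\frac23c$. For either choice, $\hat c\le c$, and Lemma 1 gives
$$d(h,a)\le d(b,a)\ \Longrightarrow\ \hat c_I(h)\le2\max\{c_I(a),c_I(b)\}.\tag{7}$$

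For a demand sequence starting at slot $t$, let $I$ be its longest nonempty prefix with $\min_hc_I(h)\le K$. If there is none, let $I=\{t\}$. The *best host* of the sequence is the minimizer of $c_I$, with ties broken in a fixed order.

> **Algorithm 1** (constant migration cost $K$)
>
> Initialize $h\leftarrow h_{-1}$ and $B\leftarrow0$. In each slot $t$:
> 1. If $B+\hat c_t(h)>2K$, draw one trajectory from the simulator, set $h$ to its best host, and set $B\leftarrow0$.
> 2. Serve the demand from $h$, and set $B\leftarrow B+\hat c_t(h)$.

**Proposition 1.** *For constant migration cost and every demand process, Algorithm 1 with $\hat c=c^{[3]}$ has $J^{[3]}\le15V^*$. For concave $g$ and $\hat c=\frac23c$, it has $J\le21V^*$.*

*Proof.* Let $a$ be the path of any policy, and let $A$ be its realized cost. Call an interval of slots *expensive* if $a$ pays at least $K$ in it. Let $\tau_1<\dots<\tau_M$ be the slots in which Algorithm 1 draws a trajectory. If $M\ge1$, then $[0,\tau_1]$ is expensive, because $a$ either migrates or pays more than $2K$ at $h_{-1}$.

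Consider a draw at $\tau=\tau_i$. Let $h$ be the best host of the simulated future and $b$ the best host of the true future. Given everything known before the draw, including $a_\tau$, the hosts $h$ and $b$ are independent and identically distributed. Hence $d(h,a_\tau)\le d(b,a_\tau)$ with conditional probability at least $1/2$. Call such a draw *lucky*.

We claim that if draw $i<M$ is lucky, then $I=[\tau_i,\tau_{i+1}]$ is expensive. Otherwise $a$ is constant on $I$, and $c_I(a_\tau)<K$. Then $I$ lies in the prefix that defines $b$, so $c_I(b)\le K$. By (7), $\hat c_I(h)\le2K$, which contradicts the draw at $\tau_{i+1}$.

Counting $[0,\tau_1]$ in place of the last draw, we have at least as many expensive intervals as lucky draws. Each slot lies in at most two of these intervals. So there are at most $2A/K$ lucky draws, and
$$K\,\mathrm EM\le4\,\mathrm EA.$$

Before the first draw, or throughout if there is none, the $\hat c$-cost is at most $\min\{2K,c_{[0,N)}(h_{-1})\}\le2A$. A host chosen at $\tau_i$ accumulates $\hat c$-cost at most $2K$ before the next draw, unless it is used for a single slot. In that case it costs at most $\max\{K,c_{\tau_i}(a_{\tau_i})\}$. The total $\hat c$-cost is thus at most $3A+2KM$, with expectation at most $11\,\mathrm EA$. The two factors are $4+11=15$ and $4+\frac32\cdot11<21$. ∎

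### B. Simplifying a Concave Migration Cost

We reduce a general concave $f$ to constant migration costs, one for each of a selected set of distance scales.

First, replace $f$ by its chord between zero and the smallest positive distance, and then add $F\rho/\mathrm{diam}(L)$. This multiplies each value of $m$ by a factor in $[1,2]$. At the loss of a factor 2 in the final results, we may therefore assume that $f$ is a concave increasing bijection of $[0,\infty)$.

For $j\in\mathbb Z$, let $R_j=f^{-1}(4^j)$ and $\theta_j=4^j/R_j$. By concavity, $R_{j+1}\ge4R_j$ and $\theta_j$ is nonincreasing. Let $S$ be the set of integers $k$ such that some distance in $L$ lies in $[R_k,R_{k+1})$ and
$$R_{k+1}>32R_{k-1},\qquad g(R_{k+1})>2g(R_{k-1}).\tag{8}$$
Then $|S|\le n^2$. Whenever $i<k<j$ and $k\in S$, (8) implies
$$\theta_j\le\theta_i/2,\qquad g(R_i)\le g(R_j)/2.\tag{9}$$

For $j\in S$, *problem $j$* has the original demand and initial host, constant migration cost $4^j$, and transmission function
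$$g_j(\rho)=g(\min\{\rho/2,R_{j+2}\})\,\mathbf 1_{\{\rho>R_{j-3}\}}.$$
Its costs and benchmarks carry the subscript $j$.

Put $e_j=R_{j-3}/2$. The *lazy copy* $a^j$ of a path $a$ starts at $h_{-1}$. It jumps to $a_t$ when $d(a^j_{t-1},a_t)>e_j$, and stays otherwise. Thus $d(a_t^j,a_t)\le e_j$ at all times.

**Lemma 3.** *Every path $a$ satisfies*
$$\sum_{j\in S}\mathrm{Mig}_j(a^j)\le1000\,\mathrm{Mig}(a),\qquad\sum_{j\in S}\mathrm{Tr}_j(a^j)\le10\,\mathrm{Tr}(a).$$
*Consequently, $\sum_jV_j^*\le1000V^*$ and $\sum_jV_j^{\rm off}\le1000V^{\rm off}$.*

*Proof.* Before each jump of $a^j$, the path $a$ has traveled more than $e_j$ since the previous jump or the start. So it suffices to charge $\sum_{j\in S}4^j\min\{1,\rho/e_j\}$ to each move of $a$ of length $\rho>0$. Let $R_k\le\rho<R_{k+1}$.

The terms with $j\le k+3$ sum to at most $\frac434^{k+3}\le86f(\rho)$. List the other indices as $j_1<j_2<\cdots$. The term for $j_i$ is at most $128\,\theta_{j_i-3}\,\rho$, and $\theta_{j_i-3}\le f(\rho)/\rho$ by concavity. Also $\theta_{j_{i+3}-3}\le\theta_{j_i}$, and $\theta_{j_{i+2}}\le\theta_{j_i}/2$ by (9). Hence $\sum_i\theta_{j_i-3}\le(3+4)f(\rho)/\rho$. The total charge is at most $(86+896)f(\rho)$.

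For transmission, fix $u$ and $t$, and let $\rho=d(u,a_t)$. If $d(u,a_t^j)>2e_j$, then $\rho>e_j$ and $d(u,a_t^j)\le2\rho$. Therefore
$$g_j(d(u,a_t^j))\le g(\min\{\rho,R_{j+2}\})\,\mathbf 1_{\{\rho>e_j\}}.$$
All terms vanish if $\rho=0$. If $R_k\le\rho<R_{k+1}$, only the indices $j\le k+4$ contribute. List them as $j_1>j_2>\cdots$. The first six terms are at most $g(\rho)$ each. For $i\ge5$, we have $j_i\le k$, and the term for $j_{i+2}$ is at most $g(R_{j_i})$. By (9), these remaining terms sum to at most $4g(\rho)$.

The last two claims follow because the lazy copy of a policy is a policy. ∎

The scales outside $S$ are handled without a simulator. Define
$$g^-(\rho)=g\big(f^{-1}(f(\rho)/4)\big),$$
so that $g^-(R_k)=g(R_{k-1})$. Let $c_t^-$ be the corresponding transmission cost.

We define a random path $Z$ with $Z_{-1}=h_{-1}$. In slot $t$, start at $Z_{t-1}$ and run the continuous-time chain on $L$ that jumps from $z$ to $u\ne z$ at rate
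$$w_t(u)\,g^-(d(z,u))/m(z,u).$$
Let $Z_t$ be its position after an independent exponential time of mean 1.

**Lemma 4.** *Both $\mathrm E\,\mathrm{Mig}(Z)$ and $\mathrm E\sum_{t<N}c_t^-(Z_t)$ are at most $3V^{\rm off}$.*

*Proof.* Condition on $N$ and all demands, and fix any path $a$. Let $\mathcal G$ be the generator used in slot $t$. The transition matrix from $Z_{t-1}$ to $Z_t$ is $(\mathrm{Id}-\mathcal G)^{-1}$. So, given $Z_{t-1}$, every function $\varphi$ satisfies
$$\mathrm E\varphi(Z_t)-\varphi(Z_{t-1})=\mathrm E[\mathcal G\varphi(Z_t)].\tag{10}$$

For $\varphi=m(\cdot,Z_{t-1})$, the triangle inequality gives $\mathcal G\varphi\le c_t^-$. Hence $\mathrm E\,m(Z_{t-1},Z_t)\le\mathrm Ec_t^-(Z_t)$.

Now take $\varphi=m(\cdot,a_t)$, and consider a jump from $z$ to $u$. If $m(u,a_t)<m(z,u)/4$, the jump lowers $\varphi$ by at least $m(z,u)/2$. Otherwise it raises $\varphi$ by at most $m(z,u)$, and $g^-(d(z,u))\le g(d(u,a_t))$. It follows that
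$$\mathcal G\varphi(z)\le-\tfrac12c_t^-(z)+\tfrac32c_t(a_t).$$
Sum (10) over $t$, using $m(Z_{t-1},a_t)\le m(Z_{t-1},a_{t-1})+m(a_{t-1},a_t)$. This gives $\mathrm E\sum_tc_t^-(Z_t)\le2\,\mathrm{Mig}(a)+3\,\mathrm{Tr}(a)$. Choose $a$ optimal and average over the demands and $N$. ∎

### C. Algorithm for Concave Migration Cost

Suppose that we have a policy $Y^j$ for each problem $j\in S$. These policies, the path $Z$ and its lazy copies $Z^j$ are maintained only in memory. The actual host is chosen as follows.

> **Algorithm 2** (concave migration cost)
>
> In each slot $t$:
> 1. Update $Z$, and update $Z^j$ and $Y^j$ for all $j\in S$.
> 2. Call $j\in S$ *eligible* if $R_{j-1}\le d(Y_t^j,Z_t^j)\le R_{j+2}$.
> 3. Host the service at $H_t=Y_t^j$ for the largest eligible $j$. If no index is eligible, use $H_t=Z_t$.

**Lemma 5.** *For any policies $Y^j$, we have $J^{[96]}(H)\le2\cdot10^5\,V^{\rm off}+64\sum_{j\in S}J_j^{[3]}(Y^j)$.*

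*Proof.* We first bound migration. If no $Y^j$ or $Z^j$ moves in slot $t$, then $H$ stays or moves together with $Z$. Otherwise, let $i$ be the largest index for which one of them moves. Eligibility above $i$ is unchanged, so $H$ stays if some index above $i$ is eligible. If none is, then $d(H,Z)\le2R_{i+2}$ at both times $t-1$ and $t$, and so $m(H,Z)\le32\cdot4^i$ at both times. Thus
$$m(H_{t-1},H_t)\le m(Z_{t-1},Z_t)+64\cdot4^i.$$
Summing over $t$ and applying Lemma 3 to $Z$ gives
$$\mathrm{Mig}(H)\le64001\,\mathrm{Mig}(Z)+64\sum_j\mathrm{Mig}_j(Y^j).\tag{11}$$

For transmission, fix a slot and a location $u$, and let $\delta=d(u,Z)$. We claim that
$$g(d(u,H)/96)\le2g^-(\delta)+\sum_{j\in S}g_j(d(u,Y^j)/3).\tag{12}$$

*Case 1: index $j$ is chosen and $\delta<R_{j+2}$.* Then $\rho=d(u,Y^j)\le3R_{j+2}$. If $\rho>3R_{j-3}$, then $g_j(\rho/3)=g(\rho/6)$, and (12) holds. Otherwise, eligibility gives
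$$\delta\ge R_{j-1}-e_j-3R_{j-3}\ge R_{j-2}.$$
So $g^-(\delta)\ge g(R_{j-3})\ge g(\rho/3)$, and (12) holds again.

*Case 2: no index is eligible, or index $j$ is chosen and $\delta\ge R_{j+2}$.* Then $d(u,H)\le3\delta$, so it suffices to bound $g(\delta/32)$. We may assume $\delta>0$. Let $R_k\le\delta<R_{k+1}$.

If $k\notin S$, one of the inequalities in (8) fails. In either case, $g(\delta/32)\le2g(R_{k-1})\le2g^-(\delta)$.

If $k\in S$, then $k$ is not eligible, because it exceeds any chosen index. So either $d(Y^k,Z)<R_{k-1}+e_k\le\delta/2$, or $d(Y^k,Z)>R_{k+2}-e_k\ge2\delta$. In both cases $d(u,Y^k)\ge\delta/2$. Hence
$$g_k(d(u,Y^k)/3)\ge g_k(\delta/6)=g(\delta/12).$$

This proves (12). Sum it with weights $w_t(u)$, add (11), and apply Lemma 4. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every finite metric, every concave $f$, every nondecreasing $g$ and every demand process with a simulator, there is a policy that draws at most one trajectory per slot and has*
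$$J^{[96]}\le CV^*.$$
*If $g$ is $\Lambda$-doubling, then $J\le C\Lambda^7V^*$. Once the cost functions are tabulated, the policy uses $O(n^4/(1-\gamma))$ expected operations per slot, apart from the simulator.*

*Proof.* Use Algorithm 2, with $Y^j$ given by Algorithm 1 for problem $j$ at stretch 3. Copies that draw in the same slot can share one trajectory, since this does not change the law of any single copy. Proposition 1 and Lemma 3 give $\sum_jJ_j^{[3]}(Y^j)\le15000V^*$. The cost bounds follow from Lemma 5 and (1).

A trajectory has expected length $1/(1-\gamma)$. Each of at most $n^2$ copies spends $O(n^2)$ operations per simulated slot. The law of $Z_t$ is found from one linear system of size $n$. ∎

The simulator need not be exact. Suppose that, at each draw, the conditional law of the simulated best host is within total variation distance $\eta<1/2$ of that of the true best host. Then a draw is lucky with probability at least $1/2-\eta$. The cost bounds of Proposition 1 and Theorem 2 therefore grow by at most the factor $1/(1-2\eta)$.

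## V. Comparison with Clairvoyant and Follow-Me Policies

We call a Markov model *time-symmetric* if $X_0$ has a stationary law $\mu$ and one of the following holds.

- (i) The chain is reversible: $\mu(x)P(x,x')=\mu(x')P(x',x)$.
- (ii) $L$ is a finite abelian group with a translation-invariant metric, $\mu$ is uniform, and a single user with unit demand performs a random walk with any step distribution.

Case (i) includes any number of users walking independently on undirected weighted graphs. Case (ii) includes the asymmetric walk of [1] on a ring, and its analogues on tori of every dimension.

**Lemma 6.** *For a time-symmetric model with constant migration cost, some policy has $J^{[3]}\le113V^{\rm off}$.*

*Proof.* Scale the migration cost to 1. Let $D,v,p$ be as in Lemma 2, for the MDP with transmission cost $\hat c=c^{[3]}$. Let $\hat V$ be the optimal expected cost of this MDP. Let $a$ be an optimal clairvoyant path for the original cost $c$, with realized cost $A$. Put
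$$\Pi=\sum_{t<N}p(X_t),\qquad q_t=\min\{p(X_t),1\}.$$
We call $q_t$ the *weight* of slot $t$. Lemma 2 gives $\mathrm E\Pi\le\hat V$ and $\Pi\le A+\sum_{t<N}q_t$.

Let $\mathcal E$ be the event $c_{[0,N)}(h_{-1})>1$, so that $\mathbf 1_{\mathcal E}\le A$. Consider the policy that stays at $h_{-1}$ until the accumulated $c$-cost would exceed 1, and acts optimally from that slot on. It pays at most $A$ before that slot. Its expected cost from that slot on is at most 1 plus the expected remaining prices. Hence $\hat V\le2\,\mathrm EA+\mathrm E[\mathbf 1_{\mathcal E}\Pi]$. This implies
$$\hat V\le2\,\mathrm EA+\mathrm E\Pi,\qquad\mathrm E[\mathbf 1_{\mathcal E^c}\Pi]\le2\,\mathrm EA.\tag{13}$$

For $t<N$, let $I_t^+$ be the shortest interval in $[0,N)$ that starts at $t+1$ and has weight at least 12. Let $I_t^-$ be the shortest such interval ending at $t-1$. We divide the slots into three classes.

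*Class 1: one of the two intervals does not exist.* These slots have total weight at most $\min\{26,\Pi\}$. By (13), the expectation is at most $26\Pr(\mathcal E)+2\,\mathrm EA\le28\,\mathrm EA$.

*Class 2: both exist, and $a$ pays at least 1 in the window $I_t^-\cup\{t\}\cup I_t^+$.* The slots whose windows contain a given slot have total weight at most $13+1+13$. So this class has weight at most $27A$.

*Class 3: all other slots.* Here $a$ is constant on the window. Let $b^\pm$ minimize $c_{I_t^\pm}$, with ties broken in a fixed order. Both minima are at most 1. One of $b^-,b^+$ is at least as close to $a_t$ as the other, so (7) gives
$$\hat c_{I_t^+}(b^-)\le2\qquad\text{or}\qquad\hat c_{I_t^-}(b^+)\le2.$$
Call any slot for which both intervals exist *forward* if the first inequality holds, and *backward* if the second holds.

Condition on $t<N$ and on $X_0,\dots,X_t$, and suppose that $I_t^-$ exists. This fixes $q_t$ and $b^-$. Let $\sigma$ be the first $i>t$ with $i=N$ or $\hat c_{(t,i]}(b^-)>2$. The left inequality in (3) and $0\le D\le1$ give
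$$\mathrm E\sum_{t<i<\sigma}q_i\le\mathrm E\sum_{t<i<\sigma}\hat c_i(b^-)+1\le3.$$
If $t$ is forward, the sum on the left is at least 12. So $t$ is forward with conditional probability at most $1/4$, and the forward slots have expected weight at most $\frac14\mathrm E\sum_{t<N}q_t$.

The sequence $X_{N-1},\dots,X_0$ is the stationary reversed chain, observed for an independent geometric time. In case (i), it is the same chain. In case (ii), it is the image of the original walk under the isometry $u\mapsto-u$, and translation invariance makes both price functions the same constant. In both cases, reversal preserves the weights and exchanges forward and backward slots. So the backward slots obey the same bound.

Altogether, $\mathrm E\sum q_t\le55\,\mathrm EA+\frac12\mathrm E\sum q_t$. Thus $\mathrm E\Pi\le111\,\mathrm EA$, and (13) completes the proof. ∎

**Theorem 3.** *There is an absolute constant $C'$ such that, for every time-symmetric model and every concave $f$, some policy has $J^{[96]}\le C'V^{\rm off}$. If $g$ is $\Lambda$-doubling, then*
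$$V^*\le C'\Lambda^7V^{\rm off}.$$

*Proof.* Each problem $j$ has the same time-symmetric demand. Run Algorithm 2 with the policies $Y^j$ supplied by Lemma 6. By Lemma 3, $\sum_jJ_j^{[3]}(Y^j)\le113000V^{\rm off}$. Apply Lemma 5 and (1). ∎

For time-symmetric models with doubling $g$, Theorems 1 and 2 therefore also hold against $V^{\rm off}$, with factors that depend only on $\Lambda$.

We finish with two limits of these results. A *follow-me policy* migrates only to locations with positive current demand. In the model of [1], such policies lose nothing [1, Lemma 1]. With distance-dependent costs and varying demand, they can be far from optimal.

**Proposition 2.** *Let the migration cost be 1 and $g(\rho)=\rho$. For arbitrarily large $n$:*

*(a) there is a stationary Markov model with $V^*\ge\frac18(\log_2n)V^{\rm off}$;*

*(b) there is a model with i.i.d. demands in which every follow-me policy costs at least $\frac14(n-1)V^*$.*

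*Proof.* (a) Let $L=\{0,1\}^k$ with $k\ge2$. Two strings that first differ in position $i$ are at distance $k^{1-i}$. Time consists of rounds of $k$ slots, and each round has a fresh uniform string. In slot $i$ of a round, bit $i$ is revealed, and demand $k^{i-1}$ appears at the revealed prefix padded with zeros. The state is the revealed prefix. Start in stationarity, and let $\gamma=1-1/k$.

In every slot, the previous host disagrees with the new bit with probability $1/2$. In that event any policy pays at least 1, so $V^*\ge k/2$. A clairvoyant path moves to the full string once per round and pays at most $1/k$ per slot for transmission. Hence $V^{\rm off}\le2+2\,\mathrm EN/k=4$.

(b) Let $\varepsilon=2^{-k}$, $\gamma=1-\varepsilon$ and $R=2/\varepsilon$. The locations are the real numbers $R^{-i}$ for $0\le i\le k$, and $h_{-1}=1$. Independently in each slot, level $i\in\{1,\dots,k\}$ occurs with probability $2^{-i}$ and places demand $\varepsilon R^i$ at $R^{-i}$. With the remaining probability $\varepsilon$, there is no demand. Moving at once to $R^{-k}$ shows that $V^*\le1+\varepsilon\,\mathrm EN=2$.

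A slot has level at least $i$ with probability $2^{1-i}-\varepsilon$, and the session ends after each slot with probability $\varepsilon$. So, with probability at least $1/2$, the session contains a slot of level at least $i$ and the first such slot has level exactly $i$. A follow-me policy enters that slot at a lower level. It pays 1 to migrate, or at least $\varepsilon(R-1)\ge1$ to stay. These slots are distinct for different $i$, so its expected cost is at least $k/2$. ∎

## VI. Conclusion and Future Work

For concave migration and transmission costs, we have shown that threshold policies are within a factor 18 of optimal, up to one migration, for every finite Markov model on every finite metric. One simulated trajectory per slot gives a constant-factor policy even without the Markov property. Under time symmetry, exact prediction improves on the optimal policy by at most a constant factor.

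We have not determined the best constants, and those produced by the reduction in Section IV are too large to guide practice. A direct analysis with small constants for general concave costs remains open. So do extensions to services with several replicas and to services that compete for capacity.
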